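# Two Random Rotations Suffice: Freeness of Long Words and the Generalization Threshold of Free Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free random projection trains an in-context reinforcement learner on the $n^\ell$ words of length $\ell$ in $n$ Haar orthogonal $d\times d$ matrices. Its existing theory treats a fixed number of words, whereas a guarantee for all policies needs exponentially many. We prove that freeness survives up to length $d^2/\mathrm{polylog}\,d$, already for $n=2$. After a fraction $1/d$ of the words is discarded, every pair has normalized overlap at most $\sqrt\ell\,\mathrm{polylog}(d)/d$, and higher mixed moments obey the same kind of bound. Both the range and the bound are optimal up to logarithms. We deduce a sharp generalization threshold for noisy observations whose Gram matrix is at most $d\Gamma$. Every policy generalizes to a fresh projection once $\ell\log n$ exceeds $\frac d2\log\det(\mathbf 1+\Gamma)$, and no family of projections attains this at a smaller exponential size. The orbit of two random rotations also achieves the capacity of the Gaussian channel and almost covers the sphere at the optimal rate.

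## 1 Introduction

In-context reinforcement learning (ICRL) agents are often trained on randomly projected copies of an environment, so that they must infer the projection from their context (Kirsch et al., 2022; Lu et al., 2023). Hayase, Collins and Inoue (2025) proposed *free random projection* (FRP), in which the projections are words in a few random matrices. Their construction rests on asymptotic freeness: the matrices of any fixed set of words reproduce the tree structure of the free group as $d\to\infty$. They close by asking for generalization bounds that connect the projection with the environment.

Fixed words cannot supply such a bound for unrestricted agents. An episode may reveal of order $d$ nats about the projection, so an agent can recognize each of $e^{cd}$ training projections. One therefore needs words of length at least proportional to $d$. At that length a single trajectory can explore the base matrices completely, and exponentially many words must be controlled at once.

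Our contributions are the following.

1. We show that almost all words remain jointly free up to length $d^{2-o(1)}$, with nearly optimal error (Theorem 3.1).
2. We locate the word length at which FRP generalizes uniformly over policies and environments, and prove that no other family of projections has a lower threshold (Theorem 4.1).
3. We determine how much information an episode carries about the word, for observation dimensions up to $d^{1-\epsilon}$ (Theorem 4.3).

In these respects, **words in two random matrices are as good as exponentially many independent random matrices**.

### 1.1 Related Work

**Words in Random Matrices.** Asymptotic freeness is due to Voiculescu (1991). Among results for growing lengths, Davis (2026) studies the largest trace of a word of length $o(d^{1/3})$ in Haar unitaries. Avni, Glazer and Larsen (2024) obtain small-ball estimates by revealing the trajectories of vectors one step at a time, as Gamburd et al. (2009) did for permutations. That argument needs lengths below a multiple of $d$. Strong convergence is known in fixed tensor powers (Bordenave and Collins, 2024), a result we use. For $\mathrm{SU}(d)$ it is known in representations of dimension up to $\exp(d^{1/3-\epsilon})$ (Magee and de la Salle, 2024; Chen, Garza-Vargas and van Handel, 2024). Theorem 4.1 involves representations of dimension $e^{\Theta(d)}$. Itô and Schwinger–Dyson identities for traces of words are classical (Biane, 1997; Hastings, 2007; Lévy, 2017). What we add is a contraction estimate for the Gram matrix of the prefixes of two words.

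**Task Diversity and Random Codes.** Raventós et al. (2023) observed a task-diversity threshold for in-context regression. For independent codewords, the thresholds in Section 4 come from random coding (Shannon, 1959) and soft covering (Wyner, 1975; Han and Verdú, 1993). We follow their truncation arguments, with Theorem 3.1 in place of independence. In fixed dimension, optimal almost-covering by words is known for arithmetic generators (Lubotzky, Phillips and Sarnak, 1986; Parzanchevski and Sarnak, 2018).

## 2 Preliminaries

### 2.1 Reinforcement Learning Setup

An environment $\mathcal E$ is a partially observable Markov decision process with a finite horizon, observations $\xi_t\in\mathbb R^k$, and return in $[0,1]$. A *projection* is a $d\times k$ matrix $M$ with orthonormal columns, fixed throughout an episode. The agent sees its rewards and
$$\xi_t'=M\xi_t+z_t,\qquad z_t\sim N(0,\mathbf 1_d)\text{ i.i.d.}$$
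For positive definite $\Gamma$, let $\mathfrak E(\Gamma)$ be the class of environments in which $\sum_t\xi_t\xi_t^\top\preceq d\,\Gamma$ along every trajectory. A policy $\pi$ is any randomized function of the history. Its expected return is $V(\mathcal E,\pi,M)$.

### 2.2 Random Projection and FRP

Fix $n\ge2$, and let $U=(U_1,\dots,U_n)$ be independent Haar matrices in $\mathrm O(d)$. Let $\lambda:\mathbb F_n\to\mathrm O(d)$ be the homomorphism with $\lambda(a_i)=U_i$. Write $\Lambda_n^\ell$ for the set of positive words $a_{i_1}\cdots a_{i_\ell}$, and $T_1$ for the $d\times k$ rectangular identity.

FRP uses the family $(\lambda(w)T_1)_{w\in\Lambda_n^\ell}$. Standard random projection uses $HT_1$, where $H$ always denotes a fresh Haar matrix. We put
$$\operatorname{tr}=d^{-1}\operatorname{Tr},\qquad\langle A,B\rangle=\operatorname{tr}A^\top B,\qquad L=\log d.$$

### 2.3 Challenges for Long Words

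The function $\operatorname{tr}\lambda(w)$ has Lipschitz constant up to $\ell/\sqrt d$. Concentration of measure and a union bound over $\Lambda_n^\ell$ therefore allow fluctuations of order $\ell^{3/2}/d$, which is useless beyond $\ell=d^{2/3}$. Dimension counting rules out near-orthogonality only at $\ell\asymp d^2$. The question is **where, between these scales, the tree structure is lost**.

## 3 Freeness of Long Words

Write $|u|$ for the reduced length of $u$, and put $\ell_*=d^2/L^{20}$.

**Theorem 3.1.** *With probability tending to one, there is a set $\mathcal W$ of positive words of length at most $\ell_*$, closed under taking subwords, with the following properties. For every $\ell\le\ell_*$, the set $\mathcal W_\ell=\mathcal W\cap\Lambda_n^\ell$ has at least $(1-1/d)n^\ell$ elements. If $u\ne e$ is any product of $J\le L^3$ elements of $\mathcal W\cup\mathcal W^{-1}$, then*
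$$|\operatorname{tr}\lambda(u)|\le L^{16J}\,\frac{\sqrt{|u|}}d.\tag{3.1}$$
*If also $|u|\le d\exp(-L^{1/4})$, then*
$$|\operatorname{tr}\lambda(u)|\le L^{16\log_2J+24}\,\frac{\sqrt{|u|}}d.\tag{3.2}$$

In particular, $|\langle\lambda(v),\lambda(w)\rangle|\le L^{32}\sqrt{2\ell}/d$ for all distinct $v,w\in\mathcal W_\ell$.

This is optimal up to logarithms for *any* $N\ge n^\ell/2$ orthogonal matrices, when $L^2\le\ell\le d^2$. Indeed, let $\epsilon$ be their largest overlap and $j=\lfloor\ell/4L\rfloor$. The bound of Welch (1974) gives $\epsilon^{2j}\ge\frac12\binom{d^2+j-1}{j}^{-1}$, so $\epsilon\ge c\sqrt{\ell/L}/d$.

The proof, in Appendix B, regards $U$ as the endpoint of a stationary Brownian motion. We keep the words whose prefixes exhibit square-root cancellation *along the whole path*. This test concerns one word at a time, so a polynomially small failure probability suffices.

For two words that pass, the overlaps of their prefixes solve a stochastic differential equation. Its noise is small enough for a union bound over all pairs. Its drift contains a feedback term as large as the damping. A slowly growing weight tips the balance, and the overlaps decay.

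## 4 Generalization Analysis of FRP

For a family $\mathcal M$ of $N$ training projections, define
$$\operatorname{gap}(\mathcal M)=\sup_{\mathcal E\in\mathfrak E(\Gamma),\ \pi}\Big|\frac1N\sum_{M\in\mathcal M}V(\mathcal E,\pi,M)-\mathbb E\,V(\mathcal E,\pi,HT_1)\Big|.$$
The supremum is taken after $\mathcal M$ is drawn, so it covers every architecture and every training algorithm. Put
$$\mathcal I=\frac d2\log\det(\mathbf 1+\Gamma)=\frac d2\int_1^\infty\operatorname{Tr}\big[\Gamma(\Gamma+t\mathbf 1)^{-1}\big]\frac{dt}t.$$
The second expression integrates the effective dimension of the environment's observations.

**Theorem 4.1.** *Fix $k$, $\Gamma$ and $\delta\in(0,1)$, and let $d\to\infty$.*

*(a) If $\ell\log n\ge(1+\delta)\mathcal I$, the gap of FRP tends to $0$ in probability.*

*(b) Every family of $N\le e^{(1-\delta)\mathcal I}$ projections has gap tending to $1$.*

Above the threshold, a policy that is nearly optimal for the training projections is thus nearly optimal for a fresh one. The case $k=1$ has a geometric consequence.

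**Corollary 4.2.** *Fix $\phi\in(0,\pi/2)$ and $\delta\in(0,1)$. If $\ell\log n\ge(1+\delta)\,d\log(1/\sin\phi)$, the caps of angular radius $\phi$ centered at $\lambda(w)e_1$, $w\in\Lambda_n^\ell$, cover a fraction of $S^{d-1}$ that tends to one in probability.*

The constant is optimal, since each cap has measure $(\sin\phi)^{d+o(d)}$. The next result uses words of length up to $d^{2-\epsilon}$.

**Theorem 4.3.** *Fix $\epsilon,\delta\in(0,1)$. Let $k\le d^{1-\epsilon}$, and let the eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. Let $w$ be uniform in $\Lambda_n^\ell$, and let*
$$Y=\sqrt d\,\lambda(w)T_1\Gamma^{1/2}+Z,$$
*where $Z$ has i.i.d. standard Gaussian entries. If $\ell\log n\le(1-\delta)\mathcal I$, then $w$ can be recovered from $(U,Y)$ with probability tending to one. For arbitrary $\ell$, the mutual information of $w$ and $Y$ given $U$ is $\min(\ell\log n,\mathcal I)+o(\mathcal I)$.*

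The proofs are in Appendix C.

## 5 Discussion

The tree structure behind FRP persists for almost all words until nearly the dimension of $\mathrm O(d)$. Word length converts a fixed number of stored matrices into task diversity at the full rate of $\log n$ per letter. The required length depends on the environment through $\Gamma$, and the gap is already negligible just beyond it.

The results have several limits. They are asymptotic, and the logarithmic exponents are not optimized. Theorem 3.1 discards some words. Theorem 4.1 assumes Gaussian observation noise, fixed $k$, one draw of the base matrices, and a random test projection. By part (b), shared prefixes cannot lower the threshold. The theorem therefore does not explain the advantage that Hayase, Collins and Inoue measured between families of equal size. Permutation matrices, and the removal of the logarithms at $\ell\asymp d^2$, are left open.

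# Supplementary Materials

## A Notations and Cited Results

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_2=\langle X,X\rangle^{1/2}$. The antisymmetric part of $X$ is $X^-$. Constants $c,C$ do not depend on $d$, which is assumed large. A quantity is *negligible* if it is $d^{-\omega(1)}$, uniformly in the parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Concentration.** On each connected component of $\mathrm O(d)^n$, a function $f$ that is $1$-Lipschitz in the Frobenius metric satisfies $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-cdx^2}$ (Meckes, 2019, Theorem 5.17).

**Spectral gap.** Let $\mathsf A_q=n^{-1}\sum_iU_i^{\otimes q}$ and $\Pi_q=\mathbb EH^{\otimes q}$. For fixed $q$ and $x\in\mathbb R[\mathbb F_n]$, the norm of $\lambda^{\otimes q}(x)$ on $\ker\Pi_q$ converges in probability to the norm of $x$ on $\ell^2(\mathbb F_n)$ (Bordenave and Collins, 2024, Theorem 2 and Corollary 3, in their orthogonal version). For $x=(n^{-1}\sum_ia_i)^{12}$, the inequality of Haagerup (1979) bounds this limit by $13n^{-6}<1/4$. Concentration on each component then gives, for fixed $q$ and w.o.p.,
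$$\|\mathsf A_q^j-\Pi_q\|\le2^{-\lfloor j/12\rfloor}\qquad\text{for all }j\ge1.\tag{A.1}$$

**Matrix Freedman inequality** (Tropp, 2011). Let $Y$ be the final value of a $d_1\times d_2$ matrix martingale that starts at zero and has increments of norm at most $b$. Let $v$ be the larger of the norms of its row and column predictable variations. Then
$$\mathbb P(\|Y\|\ge x,\ v\le\sigma^2)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).$$
We also use the bound $2e^{-x^2/2\sigma^2}$ for the probability that a continuous scalar martingale reaches $\pm x$ while its quadratic variation is at most $\sigma^2$.

## B Proof of Theorem 3.1

### B.1 Words along a Brownian Path

Let $B_1,\dots,B_n$ be independent antisymmetric matrix Brownian motions, whose entries above the diagonal are independent with variance $\theta/d$ at time $\theta$. Put $\kappa=1-1/d$. Starting from Haar measure, solve
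$$dU_i=dB_i\,U_i-\tfrac\kappa2U_i\,d\theta,\qquad0\le\theta\le L^7.$$
This process is stationary on each component of $\mathrm O(d)^n$, and we identify $U$ with its final value. Direct computation gives
$$dB_i\,X\,dB_j=\delta_{ij}\big(X^\top/d-\operatorname{tr}(X)\mathbf 1\big)\,d\theta.\tag{B.1}$$
Likewise, $\sum_i\langle dB_i,Z_i\rangle$ has quadratic variation rate $2d^{-2}\sum_i\|Z_i^-\|_2^2$.

Let $w=a_{i_1}^{\varepsilon_1}\cdots a_{i_m}^{\varepsilon_m}$ be reduced, and let $g_t$ be the matrix of its prefix of length $t$. Put
$$\hat r=\begin{cases}r-1,&\varepsilon_r=1,\\ r,&\varepsilon_r=-1,\end{cases}\qquad h_r=g_{\hat r}.$$
Thus $h_r$ corresponds to the tail of the $r$-th edge of $w$ in the oriented Cayley tree. Write $r\sim r'$ when the two letters involve the same generator. Because $w$ is reduced, $r\mapsto\hat r$ is strictly increasing on each class.

Itô's formula gives
$$dg_t=\sum_{r\le t}\varepsilon_rh_r\,dB_{i_r}\,h_r^\top g_t+\Big(R_t-\frac{\kappa t}2g_t\Big)d\theta,\tag{B.2}$$
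where
$$R_t=\sum_{r<r'\le t,\ r\sim r'}\varepsilon_r\varepsilon_{r'}\Big(\frac1dh_rh_{r'}^\top h_r-\langle h_r,h_{r'}\rangle h_r\Big)h_{r'}^\top g_t.$$

**Lemma B.1.** *Let $u\ne e$, and let $p\ge2$ be even.*

*(i) If $|u|\le d^{1/4}$, then $\|\operatorname{Tr}\lambda(u)\|_{L^p}\le C|u|\sqrt p$.*

*(ii) If $|u|,p\le d^{1/5}$ and $u$ is the $i$-th power of an element that is not a proper power, then $\|\operatorname{Tr}\lambda(u)\|_{L^p}\le C\sqrt{pi}$.*

*Proof.* Work on one component of $\mathrm O(d)^n$. We may assume that $u$ is cyclically reduced, of length $m$. In this proof we use the same symbols for words and their matrices. Put $F=\operatorname{Tr}u$. Its drift is $\operatorname{Tr}R_m-\kappa mF/2$, and
$$\operatorname{Tr}R_m=\frac1d\sum_{r<r',\ r\sim r'}\varepsilon_r\varepsilon_{r'}\Big[\operatorname{Tr}\big((h_rh_{r'}^{-1})^2u\big)-\operatorname{Tr}(h_r^{-1}h_{r'})\operatorname{Tr}(h_{r'}^{-1}uh_r)\Big].$$
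The words $h_r^{-1}h_{r'}$ and $h_{r'}^{-1}uh_r$ are nontrivial, and their lengths sum to $m$.

(i) Concentration gives $\|F-\mathbb EF\|_{L^p}\le Cm\sqrt p$. Suppose inductively that shorter nontrivial words have expected trace at most $4m$ in absolute value. The drift has mean zero, so
$$\frac{\kappa m}2|\mathbb EF|\le\frac{m^2}2\Big(1+\frac{Cm^2}d\Big).$$
Hence $|\mathbb EF|\le4m$, which completes the induction.

(ii) Square roots in $\mathbb F_n$ are unique. So for each $r$, at most one $r'\sim r$ makes $(h_rh_{r'}^{-1})^2u$ trivial. Part (i) then gives
$$\|\operatorname{Tr}R_m\|_{L^p}\le m+Cm^4p/d\le2m.$$
The quadratic variation rate $q$ of $F$ is at most $2\sum_{r\sim r'}|\langle h_r^{-1}uh_r,h_{r'}^{-1}uh_{r'}\rangle|$. The two cyclic rotations in a summand coincide only if $\hat r\equiv\hat r'\pmod{m/i}$. Therefore
$$\|q\|_{L^p}\le4mi+Cm^3\sqrt p/d\le5mi.$$
The drift of $F^p$ has mean zero. By Hölder's inequality, $\kappa m\|F\|_{L^p}^2\le4m\|F\|_{L^p}+5pmi$, which proves the claim. ∎

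### B.2 Typical Words

For a reduced word $w$, an interval $I$ of positions and a generator index $i$, define operators on $(\mathbb R^{d\times d},\|\cdot\|_2)$ by
$$\Phi_{I,i}(X)=\sum_{r\in I,\ i_r=i}\varepsilon_rh_r^\top X^-h_r,\qquad\Psi_{I,i}(X)=\sum_{r\in I,\ i_r=i}\varepsilon_rh_rXh_r.$$
Let $Q(w)=(\langle g_s,g_t\rangle)_{0\le s,t\le|w|}$ be the Gram matrix of the prefixes. Call $w$ *$K$-balanced* if $\|Q(w)\|\le K^2$ and
$$\|\Phi_{I,i}\|,\ \|\Psi_{I,i}\|\le K\sqrt{|I|}\qquad\text{for all }I,i.$$
These norms are unchanged when the path is translated or reversed in the Cayley tree. Hence subwords and inverses of $K$-balanced words are $K$-balanced. By the triangle inequality, a reduced concatenation of $J$ such words is $K\sqrt J$-balanced.

Call a positive word of length at most $\ell_*$ *typical* if, at every time in $[0,L^7]$, it is $L^8$-balanced and each of its subwords $w'$ satisfies
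$$\|Q(w')-\mathbf 1\|\le L^8\sqrt{|w'|}/d.\tag{B.3}$$
The right side is at most $L^{-2}$.

**Lemma B.2.** *For $\ell\le\ell_*$, a uniform word in $\Lambda_n^\ell$, independent of the path, is typical w.o.p.*

*Proof.* W.o.p. the $U_i$ move by at most $d^{-20}$ over every time interval of length $d^{-100}$. The operators above then move by $O(d^{-16})$. There are polynomially many grid times and subwords. So it suffices to treat one time, one uniform word $w$ of length $m\le\ell_*$, and $I=[1,m]$, with bounds smaller by a factor of two.

*Traces.* Let $p=2\lceil L\rceil$ and $m_0=\lceil p\log_2d\rceil$. If $m>2m_0$, then
$$\mathbb E_w(\operatorname{Tr}\lambda(w))^p=\operatorname{Tr}\mathsf A_p^m\le\|\mathsf A_p^{m_0}\|_F^2=n^{-2m_0}\sum_{v,v'\in\Lambda_n^{m_0}}\big(\operatorname{Tr}\lambda(v^{-1}v')\big)^p.$$
The diagonal terms contribute at most $1$. Lemma B.1(i) bounds the others, and it applies directly when $m\le2m_0$. In both cases $\|\operatorname{Tr}\lambda(w)\|_{L^p}\le CL^{5/2}$. Applying Markov's inequality to every subword, we get w.o.p.
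$$|Q_{st}|\le L^3/d\qquad(s\ne t).\tag{B.4}$$

*The operators $\Phi$ and $\Psi$.* Let $\tau=\lceil L^2\rceil$, and assume (A.1) for $q=1,2$. Given $U$ and the first $t-\tau$ letters, the first and second moments of $g_t$ differ negligibly from those of $H$. The corresponding Haar means are
$$\mathbb EH^\top X^-H=0,\qquad\mathbb EHXH=X^\top/d.$$
Split each sum according to $r$ modulo $\tau+1$, omitting the first $\tau+1$ terms. After conditional centering, each class is a martingale with increments of norm at most $2$. Freedman's inequality gives w.o.p.
$$\|\Phi\|,\ \|\Psi\|\le C\tau L^2\sqrt m+m/d\le L^5\sqrt m.$$

*The Gram matrix.* By (B.4), the band $0<|s-t|<\tau$ of $Q$ has norm at most $2\tau L^3/d$. The part above this band is $\sum_ty_te_t^\top$, where $y_t=(Q_{st}1_{s\le t-\tau})_s$.

Condition on $U$ and the first $t-\tau$ letters. Up to negligible errors, $y_t$ has mean zero and second-moment matrix $d^{-2}(Q_{ss'})_{s,s'\le t-\tau}$. Replace $y_t$ by zero when its length exceeds $b=L^3\sqrt m/d$. By (B.4) and Markov's inequality, w.o.p. this changes no $y_t$ and changes each conditional mean by at most $d^{-10}$.

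Each residue class modulo $\tau$ now gives a martingale with increments at most $2b$. Both of its predictable variations are at most $2m\|Q\|/d^2$. Apply Freedman's inequality for every dyadic upper bound on $\|Q\|\in[1,m+1]$. Summing over the classes, we obtain w.o.p.
$$\|Q-\mathbf 1\|\le CL^7\sqrt{m\|Q\|}/d.$$
Since $m\le\ell_*$, this forces $\|Q\|\le2$, and (B.3) follows with room to spare. ∎

### B.3 Joining Two Words

For a reduced word $u$, define
$$\eta(u)=\max_A\frac{\|Q(u)_A-\mathbf 1\|_F}{\sqrt{|A|}},$$
where $Q(u)_A$ ranges over the nonempty principal submatrices. Every off-diagonal entry of $Q(u)$ is at most $\eta(u)$ in absolute value. Also $\eta(u^{-1})=\eta(u)$ and
$$\eta(u)\le\|Q(u)-\mathbf 1\|\le\eta(u)\sqrt{|u|+1}.\tag{B.5}$$
From now on, $K=L^{10}$.

**Lemma B.3.** *With probability tending to one, the following holds simultaneously for all integers $0\le j\le L^3$, all nonempty reduced words $v,w$ with different first letters and $m=|v|+|w|\le d^2$, and all $\eta\ge\sqrt m/d$.*

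*Suppose that throughout the time interval $[jL^3,L^7]$, both words are $K$-balanced, and*
$$\eta(v),\ \eta(w)\le\eta,\qquad\|Q(w)\|\le1+L^{-2}.$$
*Then $\eta(v^{-1}w)\le L^{16}\eta$ throughout $[(j+1)L^3,L^7]$.*

*Proof.* Measure time from $jL^3$. Let $p_s,b_r$ be the prefixes and tails of $v$, and $g_t,h_{r'}$ those of $w$. In sums involving both words, $r$ refers to $v$ and $r'$ to $w$. For $s,t\ge1$, put
$$c_{st}=\langle p_s,g_t\rangle,\qquad\rho_s=\Big(\sum_tc_{st}^2\Big)^{1/2}.$$
The hypotheses give $\rho_s\le\|c\|\le2K$. Up to ordering, $Q(v^{-1}w)$ is the Gram matrix of all the $p_s$ and $g_t$. Hence
$$\eta(v^{-1}w)^2\le2\eta^2+2\max_s\rho_s^2,\tag{B.6}$$
and it suffices to bound the $\rho_s$.

By (B.1), the covariation term in $dc_{st}/d\theta$ is
$$\sum_{r\le s,\ r'\le t,\ r\sim r'}\varepsilon_r\varepsilon_{r'}\Big[\langle b_r,h_{r'}\rangle\langle b_r^\top p_s,h_{r'}^\top g_t\rangle-\frac1d\operatorname{tr}\big(p_s^\top b_rh_{r'}^\top b_rh_{r'}^\top g_t\big)\Big].\tag{B.7}$$
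We may therefore write
$$dc_{st}=dM_{st}+\Big(-\frac\kappa2(s+t)c_{st}+D_{st}+F_{st}\Big)d\theta,\tag{B.8}$$
where $M_{st}$ is a martingale and
$$D_{st}=\sum_{2\le r\le s,\ 2\le r'\le t,\ r\sim r'}\varepsilon_r\varepsilon_{r'}\,c_{\hat r\hat r'}\langle b_r^\top p_s,h_{r'}^\top g_t\rangle.$$
The term $F_{st}$ collects the rest of (B.7), together with $\langle R_s^v,g_t\rangle+\langle p_s,R_t^w\rangle$.

*Step 1: the error terms.* Let $s\le N\le2m$, and let $\beta$ be supported in $[1,N]$ with $\|\beta\|\le1$. Put $G_{r'}=\sum_{t\ge r'}\beta_tg_t$, so that $\|G_{r'}\|_2\le2$. We claim that
$$\Big|\sum_t\beta_tF_{st}\Big|\le CKN\eta.\tag{B.9}$$
There are three kinds of terms.

First, consider the three sums carrying a factor $1/d$, from $R^v$, $R^w$ and (B.7). Sum over the index whose tail occurs untransposed. This leaves at most $N$ terms in each sum. Every term pairs some $G_{r'}$ with $O_1\Psi_{I,i}(O_2)O_3$ or its transpose, where the $O$'s are orthogonal and $|I|\le N$. The total is at most $CKN^{3/2}/d\le CKN\eta$.

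Second, the remaining part of $R^w$ contributes
$$\sum_{r<r'\le N,\ r\sim r'}\pm\langle h_r,h_{r'}\rangle\langle h_r^\top p_s,h_{r'}^\top G_{r'}\rangle.$$
The squares of the first factors sum to at most $C\eta^2N$. For fixed $r'$, the matrices $h_r^\top p_s$ have a Gram matrix of norm at most $K^2$. Thus the squares of the second factors sum to at most $4K^2N$, and Cauchy–Schwarz gives $CKN\eta$. The remaining part of $R^v$ has terms $\pm\langle b_r,b_{r'}\rangle\langle b_{r'}^\top p_s,b_r^\top G_1\rangle$. The same argument applies with $r$ fixed.

Third, (B.7) contains at most $2N$ pairs with $r=1$ or $r'=1$. Suppose that $r=1$ and the common generator is $a_i$. Then $b_1$ is $\mathbf 1$ or $U_i^{-1}$, so $\langle b_1,h_{r'}\rangle$ is $\operatorname{tr}h_{r'}$ or $\operatorname{tr}(h_{r'}U_i)$. In either case it equals $\operatorname{tr}g_{t'}$ for some $t'\in\{r'-1,r'\}$. The value $t'=0$ would force $v$ and $w$ to have the same first letter. Hence $|\langle b_1,h_{r'}\rangle|\le\eta$. The case $r'=1$ is symmetric, and (B.9) follows.

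Next, $\sum_t\beta_t\,dM_{st}=\sum_i\langle dB_i,Z_i\rangle$ with
$$Z_i^-=\Phi^v_{[1,s],i}(G_1p_s^\top)+\sum_{r'\le t,\ i_{r'}=i}\varepsilon_{r'}\beta_t\,h_{r'}^\top(p_sg_t^\top)^-h_{r'}.$$
The first term has norm at most $2K\sqrt N$. Repeated bisection splits the triangle $\{r'\le t\le N\}$ into $O(L)$ layers. Each layer consists of rectangles $I\times I'$ in which the intervals $I$ are disjoint and the intervals $I'$ are disjoint. A layer contributes at most $\sum2K\sqrt{|I|}\,\|\beta_{I'}\|\le2K\sqrt N$. Consequently,
$$\text{the quadratic variation rate of }\sum_t\beta_tM_{st}\text{ is at most }CK^2L^2N/d^2.\tag{B.10}$$

*Step 2: the feedback term.* Put $f_s^2=\sum_{r=2}^s\rho_{\hat r}^2$. We claim that, for every $\beta$,
$$\Big|\sum_t\beta_tD_{st}\Big|\le\|Q(w)\|^{1/2}\big(f_s+K\eta\sqrt s\big)\Big(\sum_tt\beta_t^2\Big)^{1/2}.\tag{B.11}$$
The sum on the left equals $\sum_{r'\ge2}\varepsilon_{r'}\langle Y_{r'},h_{r'}^\top G_{r'}\rangle$, where
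$$Y_{r'}=\sum_{2\le r\le s,\ r\sim r'}\varepsilon_rc_{\hat r\hat r'}\,b_r^\top p_s.$$
We have $\sum_{r'}\|G_{r'}\|_2^2\le\|Q(w)\|\sum_tt\beta_t^2$.

For each generator $a_i$, let $c^{(i)}=(\varepsilon_rc_{\hat r\hat r'})$, where $2\le r\le s$ and $r'\ge2$ run over the positions involving $a_i$. Up to signs, this is a submatrix of $c$. Let $s_i$ be its number of rows, and let $Q^{(i)}$ be the Gram matrix of the corresponding $b_r$. Then $\sum_is_i\le s$ and $\sum_i\|c^{(i)}\|_F^2\le f_s^2$. It follows that
$$\begin{aligned}\sum_{r'}\|Y_{r'}\|_2^2&=\sum_i\operatorname{Tr}\big(c^{(i)\top}Q^{(i)}c^{(i)}\big)\\&\le f_s^2+\sum_i\eta\sqrt{s_i}\cdot2K\|c^{(i)}\|_F\\&\le\big(f_s+K\eta\sqrt s\big)^2.\end{aligned}$$
Cauchy–Schwarz proves (B.11).

*Step 3: the union bound.* Solve (B.8) by variation of constants, using the factor $e^{-\kappa(s+t)\vartheta/2}$, where $\vartheta$ is the elapsed time. Split row $s$ into blocks $t\in[2^l,2^{l+1})$, and put $N=\max(s,2^{l+1})$. On such a block, $s+t\ge N/2$. By (B.9), the contribution of $F$ to the block has Euclidean norm at most $CK\eta$.

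Fix a final time and a unit vector $\beta$ supported on the block. The contribution of $M$, paired with $\beta$, is the final value of a continuous martingale. Whenever the hypotheses hold, (B.10) bounds its quadratic variation by $CK^2L^2/d^2$. So the probability that this variation bound holds and the martingale exceeds $KL^3\sqrt m/d$ is at most $2e^{-cmL^4}$.

Take a union bound over the following choices:

- the at most $m(2n)^m$ pairs of words;
- a $1/2$-net of at most $5^m$ vectors $\beta$;
- the indices $j,s,l$ and a time grid of mesh $d^{-100}$.

The total probability, summed over $m$, tends to zero.

To pass between grid times, note that the quadratic variation rate of every $M_{st}$ is always $O(d^2)$. Outside an event of probability $e^{-d^{10}}$, all these martingales, for all pairs of words, oscillate by at most $d^{-10}$ on each grid interval. Integration by parts then extends the bound to all times.

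Put $\gamma=1/L$, and sum over the $O(L)$ blocks. The initial value, $F$ and $M$ together contribute at most
$$\varphi(\theta)=C_1KL^4\eta+2Ke^{-\gamma\theta/100}$$
to $\rho_s(\theta)$, for a constant $C_1\ge2$. The rest of the proof is deterministic.

*Step 4: contraction.* Let
$$\Xi=\sup_{s,\theta}\frac{\rho_s(\theta)}{s^{\gamma/2}\varphi(\theta)}<\infty.$$
At least $s/3$ of the integers in $[1,s]$ equal $1$ or are at most $s/2$. Also $1-2^{-\gamma}\ge\gamma/2$. Hence $\sum_{r=2}^sr^\gamma\le(1-\gamma/6)s^{1+\gamma}$. Since $\hat r\le r$, this gives
$$f_s(\theta-\vartheta)^2\le(1-\gamma/6)\,s^{1+\gamma}\,\Xi^2\varphi(\theta)^2e^{\gamma\vartheta/50}.$$
For a unit vector $\beta$, we have
$$\int_0^\infty\sum_tt\beta_t^2e^{-\kappa t\vartheta}\,d\vartheta=\frac1\kappa,\qquad\int_0^\infty se^{-\kappa s\vartheta+\gamma\vartheta/50}\,d\vartheta\le\frac1{\kappa-\gamma/50}.$$
Apply (B.11) to the vector $(\beta_te^{-\kappa t\vartheta/2})_t$, multiply by $e^{-\kappa s\vartheta/2}$, and use Cauchy–Schwarz in $\vartheta$. The contribution of $D$ to $\rho_s(\theta)$ is then at most
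$$\Big(\frac{(1+\gamma^2)(1-\gamma/6)}{\kappa(\kappa-\gamma/50)}\Big)^{1/2}\Xi s^{\gamma/2}\varphi(\theta)+2K\eta\ \le\ \Big(1-\frac\gamma{20}\Big)\Xi s^{\gamma/2}\varphi(\theta)+\varphi(\theta).$$
Therefore $\Xi\le2+(1-\gamma/20)\Xi$, so $\Xi\le40L$.

Finally, $s^{\gamma/2}\le e$, and $\varphi(\theta)\le CL^{14}\eta$ when $\theta\ge L^3$. Thus $\rho_s(\theta)\le CL^{15}\eta$ for these times, and (B.6) completes the proof. ∎

**Proof of Theorem 3.1.** Let $\mathcal W$ be the set of typical words. It is closed under taking subwords. Lemma B.2, Markov's inequality and a union bound over $\ell$ give the required cardinalities. Assume also the event of Lemma B.3.

The reduced form of $u$ is a concatenation, without cancellation, of at most $J$ pieces from $\mathcal W\cup\mathcal W^{-1}$. Put $m=|u|\le L^3\ell_*\le d^2$. Every concatenation of consecutive pieces is $K$-balanced at all times. Each single piece satisfies $\eta\le L^8\sqrt m/d$ and $\|Q\|\le1+L^{-2}$.

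Append the pieces one at a time. At each application of Lemma B.3, let $w$ be the new piece and increase $j$ by one. At the final time we obtain $\eta(u)\le L^{8+16(J-1)}\sqrt m/d$. Since $\operatorname{tr}\lambda(u)=Q(u)_{0m}$, this proves (3.1).

If $m\le d\exp(-L^{1/4})$, join adjacent pieces in pairs instead, using $\lceil\log_2J\rceil$ rounds. In every round, (B.5) gives
$$\|Q-\mathbf 1\|\le L^{O(\log L)}m/d\le L^{-2},$$
so Lemma B.3 remains applicable. This proves (3.2). ∎

## C Proofs of the Generalization Results

### C.1 Reduction to a Gaussian Channel

For $x\in\mathbb R^{d\times k}$, let $P_x$ be the law of $x+Z$, and let $\bar P_x$ be the law of $Hx+Z$. Put $A=\sqrt d\,\Gamma^{1/2}$.

**Lemma C.1.** *We have $\operatorname{gap}(\mathcal M)=d_{\mathrm{TV}}\big(N^{-1}\sum_{M\in\mathcal M}P_{MA},\ \bar P_{T_1A}\big)$.*

*Proof.* For the lower bound, use the environment that emits the columns of $A$ and then pays the agent's final action in $\{0,1\}$. Its policies are exactly the tests applied to $Y=MA+Z$.

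For the upper bound, we simulate any episode from $Y$ without knowing $M$. Run the environment, and put $c_t=A^{-1}\xi_t$. The Gram matrix of the $c_t$ has norm at most one. Successive Cholesky steps therefore give vectors $c_t'$, depending only on $c_1,\dots,c_t$, such that the vectors $(c_t,c_t')$ are orthonormal. With an independent Gaussian matrix $Z'$, show the agent
$$Yc_t+Z'c_t'=M\xi_t+(Z,Z')(c_t,c_t').$$
Adaptively chosen orthonormal queries to a Gaussian matrix return independent standard Gaussian vectors. Thus $V(\mathcal E,\pi,M)$ is the expectation of a $[0,1]$-valued function of $Y$ that does not depend on $M$. ∎

Let $\Gamma'$ be a constant multiple of $\Gamma$, and put $\mathcal I'=\frac d2\log\det(\mathbf 1+\Gamma')$. Let $X$ have i.i.d. $N(0,\Gamma')$ rows, independently of $U$ and $\mathcal W$. We use three standard facts.

**Comparison.** Write $X=OT_1A'$, where $A'=(X^\top X)^{1/2}$ and $O$ is Haar and independent of $A'$. Conjugation by $O$ preserves the law of $U$. We may therefore replace $X$ by $T_1A'$ when studying total variation or decoding error.

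If $A'^2\succeq A^2$, we can obtain $MA+Z$ from $MA'+Z$ by multiplying by the contraction $A'^{-1}A$ and adding independent noise. The symmetric statement holds if $A'^2\preceq A^2$. For $k=o(d)$, the first event has probability tending to one when $\Gamma'/\Gamma>1$, and the second when $\Gamma'/\Gamma<1$.

**Information density.** Let $\nu$ be the law of $X+Z$, and put $\mathcal L_x=dP_x/d\nu$. Then
$$\log\mathcal L_x(x+Z)=\mathcal I'-\tfrac12\|Z\|_F^2+\tfrac12\operatorname{Tr}\big[(x+Z)(\mathbf 1+\Gamma')^{-1}(x+Z)^\top\big].\tag{C.1}$$
This has mean $\mathcal I'$ and variance $O(kd)$, both when $x=X$ and when $x$ is fixed with $x^\top x=d\Gamma'$.

**Mehler's formula.** Let $\varrho_1,\dots,\varrho_k<1$ be the eigenvalues of $\Gamma'(\mathbf 1+\Gamma')^{-1}$. Expand $\mathcal L_x(y)$ in Hermite polynomials. The group $\mathrm O(d)$ acts on those of degree $j$ in one column through $\mathrm{Sym}^j$. Hence, for $W\in\mathrm O(d)$,
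$$\mathcal K(W):=\mathbb E_X\langle\mathcal L_X,\mathcal L_{WX}\rangle_{L^2(\nu)}=\sum_{j\ge0}\mathcal K_j(W),$$
where
$$\mathcal K_j(W)=\sum_{j_1+\dots+j_k=j}\ \prod_a\varrho_a^{j_a}\operatorname{Tr}\mathrm{Sym}^{j_a}(W).$$
The generating function is
$$\sum_j\zeta^j\mathcal K_j(W)=\prod_a\det(\mathbf 1-\zeta\varrho_aW)^{-1}=\exp\Big(\sum_{i\ge1}\frac{\zeta^i}i\sum_a\varrho_a^i\operatorname{Tr}W^i\Big).\tag{C.2}$$

### C.2 The Averaged Kernel

In this subsection, $k$ and $\Gamma'$ are fixed. The $\mathrm O(d)$-invariant polynomials on $\mathbb R^{d\times k}$ are generated by the entries of $x^\top x$. Hence
$$0\le\mathbb E\mathcal K_j(H)\le(\max_a\varrho_a)^j(j+1)^{k^2}.\tag{C.3}$$

**Lemma C.2.** *If $\ell\asymp d$, then in probability*
$$n^{-2\ell}\sum_{v\ne w\in\mathcal W_\ell}\mathcal K(\lambda(v^{-1}w))-\mathbb E\mathcal K(H)\longrightarrow0.$$

*Proof.* Let $S_j$ and $S_j'$ denote the normalized sum above with $\mathcal K$ replaced by $\mathcal K_j$ and by $\mathcal K_j^2$, respectively. Then $|S_j|\le(S_j')^{1/2}$.

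Both $\mathcal K_j$ and $\mathcal K_j^2$ are nonnegative combinations of characters of subrepresentations of tensor powers. For such a representation $\sigma$, with character $\chi$, and any set $\mathcal S$ of words,
$$\sum_{v,w\in\mathcal S}\chi(\lambda(v^{-1}w))=\Big\|\sum_{w\in\mathcal S}\sigma(\lambda(w))\Big\|_F^2.\tag{C.4}$$

*Fixed degrees.* Fix $j$. By (A.1) and (C.4), the averages of $\mathcal K_j$ and $\mathcal K_j^2$ over all pairs in $\Lambda_n^\ell$ differ from their Haar means by $o(1)$, w.o.p. These means are bounded, because $(\mathbb R^d)^{\otimes2j}$ has at most $(2j-1)!!$ independent invariant vectors. The excluded pairs form a fraction $o(1)$. Cauchy–Schwarz now gives $S_j-\mathbb E\mathcal K_j(H)\to0$ in probability. In view of (C.3), it remains to bound the tail of $\sum_j(S_j')^{1/2}$.

*Shortening the words.* Choose $z>1$ with $\varrho=z\max_a\varrho_a<1$. Put $m=\min(\lceil10jL\rceil,\ell)$. We claim that
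$$S_j'\le z^{-2j}+n^{-2m}\sum_{v\ne w\in\mathcal S}\mathcal K_j(\lambda(v^{-1}w))^2\qquad\text{whenever }\mathcal W_m\subseteq\mathcal S\subseteq\Lambda_n^m.\tag{C.5}$$
This is immediate if $m=\ell$. Otherwise, enlarge the sum defining $S_j'$ to all pairs whose prefixes of length $m$ lie in $\mathcal S$. In (C.4), averaging over the remaining letters multiplies on the right by a contraction, so those letters may be dropped. The diagonal then contributes at most $n^{-m}(kd)^{2j}\le z^{-2j}$. This proves (C.5).

By (C.2), $\mathcal K_j(W)$ is a polynomial of degree at most $j$, with nonnegative coefficients, in $\operatorname{Tr}W,\dots,\operatorname{Tr}W^j$. Its value at nonnegative arguments $x_1,\dots,x_j$ is at most
$$z^{-j}\exp\Big(k\sum_i\varrho^ix_i\Big).\tag{C.6}$$

*Degrees $j\le d^{1/20}$.* Take $\mathcal S=\Lambda_n^m$. For $v\ne w$, the cyclic reduction of $v^{-1}w$ has one negative run and one positive run. It is therefore not a proper power. With $W=\lambda(v^{-1}w)$, Lemma B.1(ii) gives $\|\operatorname{Tr}W^i\|_{L^{2j}}\le C\sqrt{ji}$ for $i\le j$. Hölder's inequality, (C.5) and (C.6) yield
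$$\mathbb ES_j'\le z^{-2j}\big(1+e^{C\sqrt j}\big).$$

*Degrees $j>d^{1/20}$.* Take $\mathcal S=\mathcal W_m$, and assume the event of Theorem 3.1. We claim that $\sum_i\varrho^i|\operatorname{Tr}W^i|\le m/L^2$ for every pair $v\ne w$.

If $m\le d\exp(-L^{1/3})$, apply (3.2) for $i\le L^2$. Otherwise, apply (3.1) for $i\le\sqrt L$. In both cases these terms total $d^{o(1)}\sqrt m$. For the remaining terms use $|\operatorname{Tr}W^i|\le d$. They total at most $Cd\varrho^{L^2}$ in the first case and $Cd\varrho^{\sqrt L}$ in the second. Each of these bounds is $o(m/L^2)$, which proves the claim. Consequently,
$$S_j'\le z^{-2j}\big(1+e^{22kj/L}\big).$$

In both ranges, the square roots of the bounds have uniformly summable tails. ∎

### C.3 Proofs of the Theorems

**Proof of Theorem 4.1(a).** Multiplying $Y$ by a uniformly chosen $U_i$ increases the word length by one and preserves $\bar P_{T_1A}$. So the distance in Lemma C.1 is nonincreasing in $\ell$, and we may assume $\ell\asymp d$.

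Take $\Gamma'=(1+\delta/2)\Gamma$, so that $\mathcal I'\le(1+\delta/2)\mathcal I$. By comparison, it suffices to show that
$$\mathbb E_X\Big\|n^{-\ell}\sum_{w\in\Lambda_n^\ell}\mathcal L_{\lambda(w)X}-\bar{\mathcal L}\Big\|_{L^1(\nu)}\longrightarrow0\quad\text{in probability},\qquad\bar{\mathcal L}=\mathbb E_H\mathcal L_{HX}.$$
Let $\mathcal L_x'=\mathcal L_x\,1\{\mathcal L_x\le e^{(1+3\delta/4)\mathcal I}\}$ and $\bar{\mathcal L}'=\mathbb E_H\mathcal L'_{HX}$. By (C.1), both truncations have $L^1$ error tending to zero. Here and below, norms integrate over both $X$ and $\nu$.

We first check that
$$\|\bar{\mathcal L}'\|_{L^2}^2=\mathbb E\mathcal K(H)-o(1).\tag{C.7}$$
The component of $\bar{\mathcal L}$ of Hermite degree $j$ in $y$ has squared norm $\mathbb E\mathcal K_j(H)$. It is a polynomial of degree at most $2j$ in the Gaussian variables $(X,y)$. By (C.3) and Gaussian hypercontractivity, $\bar{\mathcal L}$ is the sum of a function bounded in $L^4$ and a function arbitrarily small in $L^2$, uniformly in $d$. Thus $\bar{\mathcal L}^2$ is uniformly integrable. Since $0\le\bar{\mathcal L}'\le\bar{\mathcal L}$ and their difference tends to zero in $L^1$, (C.7) follows.

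Put
$$f=n^{-\ell}\sum_{w\in\mathcal W_\ell}\mathcal L'_{\lambda(w)X},\qquad\alpha=|\mathcal W_\ell|/n^\ell\ge1-1/d.$$
The orthogonal projection of $f$ onto the functions that are $\mathrm O(d)$-invariant in $y$ is $\alpha\bar{\mathcal L}'$. Expand $\|f\|_{L^2}^2$, using the truncation on the diagonal and $0\le\mathcal L'\le\mathcal L$ elsewhere. This gives
$$\|f-\alpha\bar{\mathcal L}'\|_{L^2}^2\le n^{-\ell}e^{(1+3\delta/4)\mathcal I}+n^{-2\ell}\sum_{v\ne w\in\mathcal W_\ell}\mathcal K(\lambda(v^{-1}w))-\alpha^2\|\bar{\mathcal L}'\|_{L^2}^2.$$
By Lemma C.2 and (C.7), the right side tends to zero in probability. Restoring the truncated mass and the discarded words costs $o(1)$ in $L^1$. ∎

**Proof of Theorem 4.1(b).** Take $\Gamma'=\Gamma$. For a large constant $C$, let
$$\mathcal A=\Big\{y:\ \|y\|_F\le C\sqrt d,\ \ \max_{M\in\mathcal M}\mathcal L_{MA}(y)\ge e^{(1-\delta/2)\mathcal I}\Big\}.$$
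By (C.1), the training mixture gives $\mathcal A$ probability tending to one. Markov's inequality gives $\nu(\mathcal A)\le e^{-\delta\mathcal I/2}$.

Now $\nu$ is the mixture of the laws $\bar P_{T_1A'}$, and $\|A'-A\|\le d^{1/4}$ with probability at least $1/2$. Comparing Gaussian densities on the ball $\|y\|_F\le C\sqrt d$, we find $d\bar P_{T_1A}/d\nu\le e^{O(d^{3/4})}$ there. Hence $\bar P_{T_1A}(\mathcal A)\to0$, and Lemma C.1 applies. ∎

**Proof of Corollary 4.2.** Take $k=1$ and $\Gamma=\cot^2\phi'$, with $\phi'<\phi$ close enough to $\phi$ that Theorem 4.1(a) applies. Here $\mathcal I=d\log(1/\sin\phi')$. Under the training mixture, the angle between $Y$ and the chosen point $\lambda(w)e_1$ tends to $\phi'$. So $Y/\|Y\|$ lies in one of the caps with probability tending to one. Under $\bar P_{T_1A}$, this direction is uniform. By Lemma C.1, the two laws are at total variation distance $o(1)$. ∎

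**Proof of Theorem 4.3.** Suppose $\ell\log n\le(1-\delta)\mathcal I$. Since $\mathcal I\asymp kd$, we have $\ell=O(d^{2-\epsilon})$. Take $\Gamma'=(1-\delta/4)\Gamma$, so that $\mathcal I'\ge(1-\delta/4)\mathcal I$. By comparison, it suffices to decode $Y=\lambda(w)X+Z$ when $X$ is known.

Let $W=\lambda(v^{-1}w)$ for distinct $v,w\in\mathcal W_\ell$. For each fixed $i$, (3.1) gives $\operatorname{tr}W^i\to0$, uniformly in the pair. The $\varrho_a$ are bounded away from $1$, so (C.2) gives $\mathcal K(W)\le e^{o(kd)}$ uniformly.

Look for a unique $v\in\mathcal W_\ell$ with $\mathcal L_{\lambda(v)X}(Y)\ge e^{(1-\delta/2)\mathcal I}$. By (C.1), the true word belongs to $\mathcal W_\ell$ and passes this test with probability tending to one. For any other $v\in\mathcal W_\ell$, we have $\mathbb E\,\mathcal L_{\lambda(v)X}(Y)=\mathcal K(W)$. The probability that some other word passes is therefore at most
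$$n^\ell e^{-(1-\delta/2)\mathcal I+o(\mathcal I)}\longrightarrow0.$$
The optimal decoder does at least as well, which proves recovery.

The mutual information is at most $\ell\log n$. It is also at most $\mathcal I$, by the Gaussian maximum-entropy bound. It is nondecreasing in $\ell$, because conditioning on the first letter and undoing its rotation leaves the channel for length $\ell-1$. Fano's inequality and the recovery statement, with $\delta$ arbitrarily small, give the matching lower bound. ∎
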